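# Privacy at Risk in the Worst Case: A Turán Theorem for the Privacy Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy at risk, introduced by Dandekar, Basu and Bressan, is the probability that an $\epsilon_0$-differentially private mechanism incurs a privacy loss above a smaller level $\epsilon$. The probability is taken over both the noise and the data. Evaluating it requires the data-generation distribution, which is seldom known. We ask how large it can be.

We determine its exact supremum over all mechanisms and all data-generation distributions, for every $\epsilon<\epsilon_0$. With either source of randomness alone the supremum is one. With both it is smaller, and for small $\epsilon_0$ it is close to the Turán density $1-1/\lceil\epsilon_0/\epsilon\rceil$. In particular, the privacy loss is at most $\epsilon_0/2$ in absolute value with probability at least $1/(1+\cosh(\epsilon_0/2))$.

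We also find the limiting worst-case risk under composition. It is an infinite staircase for independent evaluations and a single step for adaptive ones. Even under adaptivity, the moment bounds that are optimal for fixed datasets improve by a factor close to two when $\epsilon_0$ is small. Finally, we compute the smallest expected compensation budget that covers every mechanism and every population.

## 1. Introduction

Differential privacy bounds the privacy loss by $\epsilon_0$ for every pair of neighbouring datasets and every output. Dandekar et al. (2020) observe that the loss that actually occurs is often smaller. Their *privacy at risk* is the probability that it exceeds a level $\epsilon<\epsilon_0$. It accounts for the *explicit* randomness of the noise and the *implicit* randomness of the data. They study it for the Laplace mechanism, estimate its data-dependent part by sampling, and use it to price a compensation budget. They leave composition under a general data-generation distribution to future work.

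Consider a data steward who knows only that her mechanism is $\epsilon_0$-differentially private. Can she claim any confidence at a stronger level? Randomised response suggests that she cannot, because its loss on two distinct inputs is always $\pm\epsilon_0$. However, the two records that distinguish sampled neighbours are independent draws from one distribution. For each output, their log-likelihoods are two independent points of an interval of length $\epsilon_0$, and such points cannot always be far apart.

We turn this observation into exact results. Firstly, we find the largest possible privacy at risk at every level. The proof is a weighted form of the symmetrisation argument for Turán's theorem. It shows that the privacy loss of *any* mechanism, private or not, cannot concentrate in a window $(\epsilon,\epsilon_0]$. It also gives sharp inequalities between the confidences at two different levels.

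Secondly, we study composition. For a fixed pair of datasets, the theorem of Kairouz et al. (2015) is optimal, and adaptivity makes no difference. For sampled neighbours, we show that it can be improved and that adaptivity does make a difference. An independent composition with small $\epsilon_0$ has a fixed positive probability of accumulating little more than half of the worst-case drift. An adaptive analyst can remove this advantage by first learning the record, but cannot remove the gain in the moments of the loss.

Lastly, we return to the cost model of Dandekar et al. For the parameters of their illustration, the expected compensation never exceeds $50.8\%$ of the differential privacy budget, whatever the mechanism and the population.

## 2. Background

A mechanism $\mathcal M$ maps a dataset $x$ to a random output with density $p_x(z)$. We assume that densities are jointly measurable and are taken with respect to a fixed $\sigma$-finite measure. Two datasets are neighbours if they differ in at most one record. We write $\mathrm{TV}$ for total variation distance.

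**Definition 1 [Differential Privacy (Dwork et al., 2006).]** A mechanism is $\epsilon_0$-differentially private if $p_x\le e^{\epsilon_0}p_y$ almost everywhere for all neighbours $x,y$.

**Definition 2 [Sampled Neighbours.]** Let the shared records $w$ have any law. Given $w$, draw two records $a,b$ independently from a law $\mathcal G_w$. The sampled neighbours are $x=(w,a)$ and $y=(w,b)$.

For i.i.d. records, this is the procedure that Dandekar et al. adopt from Rubinstein and Aldà (2017). It also covers correlated data, with one record redrawn from its conditional law.

**Definition 3 [Privacy at Risk (Dandekar et al., 2020).]** Draw sampled neighbours $x,y$ and an output $z\sim\mathcal M(x)$. The privacy loss and the privacy at risk at level $\epsilon$ are
$$\mathcal C=\ln\frac{p_x(z)}{p_y(z)},\qquad \gamma(\epsilon)=\mathbb P(|\mathcal C|>\epsilon).$$

We evaluate the loss at the realised output, as in their Appendix C. They use the letter $\gamma$ both for the risk and for its complement. Here $\gamma$ is always the risk, and $1-\gamma$ is the *confidence*.

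## 3. Worst-case Privacy at Risk: A Distribution-free Quantification

Fix $w$ and $z$. As $a$ and $b$ vary, $T=\ln p_{(w,a)}(z)$ and $T'=\ln p_{(w,b)}(z)$ are i.i.d., and $\mathbb Ee^T<\infty$ for almost all $(w,z)$. For a bounded Borel function $\phi$ on $[0,\infty)$, put
$$K_\phi(s,t)=\tfrac12(e^s+e^t)\,\phi(|s-t|).$$
Fubini's theorem and the symmetry between $a$ and $b$ give
$$\mathbb E\big[\phi(|\mathcal C|);\ \mathcal C<\infty\big]=\mathbb E_w\int \mathbb E_{a,b}\big[K_\phi(T,T');\ T,T'>-\infty\big]\,dz. \tag{1}$$
Suppose that $T$ takes distinct real *levels* $t_1,\dots,t_k$ with probabilities $\pi_i$, and let $v_i=\pi_ie^{t_i/2}$. Then $\mathbb EK_\phi(T,T')$ equals
$$Q_\phi(t,v)=\sum_{i,j}v_iv_j\cosh\Big(\frac{t_i-t_j}{2}\Big)\,\phi(|t_i-t_j|).$$
Every such configuration is realised by a mechanism.

**Definition 4 [Circle Mechanism.]** Given levels $t$ and a positive vector $v$, cut the circle $\mathbb R/\mathbb Z$ into arcs with lengths $\pi_i\propto v_ie^{-t_i/2}$. Records are i.i.d. and uniform on the circle. The mechanism releases their sum plus a noise whose density is proportional to $e^{t_i}$ on the $i$-th arc.

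This mechanism is $(\max t_i-\min t_i)$-differentially private. For every $(w,z)$, the variable $T$ equals $t_i$ plus a constant with probability $\pi_i$. Hence
$$\mathbb E\phi(|\mathcal C|)=Q_\phi(t,v)/Q_1(t,v). \tag{2}$$

Call a finite set of levels *admissible* for $\phi$ if $\phi(|t_i-t_j|)>\phi(0)$ whenever $i\ne j$.

**Lemma 5 (Symmetrisation).** *Suppose that $Q_\phi(t,v)\le0$ for all admissible $t$ and all $v\ge0$. Then $\mathbb E[\phi(|\mathcal C|);\ \mathcal C<\infty]\le0$ for every mechanism and every data-generation distribution.*

*Proof.* By (1), and after conditioning $T$ on being finite, it suffices to prove $\mathbb EK_\phi(T,T')\le0$ for i.i.d. real variables with $\mathbb Ee^T<\infty$.

Assume first that $T$ has finite support. Suppose that two support points $s,t$ satisfy $\phi(|s-t|)\le\phi(0)$. Transfer a signed mass $h$ from $t$ to $s$. Then $\mathbb EK_\phi$ is a quadratic in $h$ with leading coefficient
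$$K_\phi(s,s)+K_\phi(t,t)-2K_\phi(s,t)=(e^s+e^t)\big(\phi(0)-\phi(|s-t|)\big)\ge0 .$$
It is therefore maximised at an endpoint, where one of the two points has lost all its mass. Repeating this step leads to an admissible support without decreasing $\mathbb EK_\phi$. The original value is thus at most zero.

For general $T$, apply the finite case to the empirical law of $N$ independent copies and take expectations. This gives
$$\frac{N-1}{N}\,\mathbb EK_\phi(T,T')+\frac1N\,\phi(0)\,\mathbb Ee^T\le0 .$$
Let $N\to\infty$. ∎

### 3.1 The Extremal Curve

For $0<\epsilon<\epsilon_0$, let $m=\lceil\epsilon_0/\epsilon\rceil$. Pack $m$ levels against the two ends of $[0,\epsilon_0]$:
$$t_i^*=\begin{cases}(i-1)\epsilon,&1\le i\le\lfloor m/2\rfloor,\\ \epsilon_0-(m-i)\epsilon,&\lfloor m/2\rfloor<i\le m.\end{cases}$$
Define
$$\gamma^*(\epsilon,\epsilon_0)=1-\frac{2}{m+\sqrt{\sum_{i,j}\cosh(t_i^*-t_j^*)}} . \tag{3}$$

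**Theorem 6.** *For every mechanism and every data-generation distribution,*
$$\mathbb P(\epsilon<|\mathcal C|\le\epsilon_0)\le\gamma^*(\epsilon,\epsilon_0).$$
*The supremum of $\gamma(\epsilon)$ over all $\epsilon_0$-differentially private mechanisms and all data-generation distributions equals $\gamma^*(\epsilon,\epsilon_0)$.*

*Proof.* Take $\phi=\mathbf 1_{(\epsilon,\epsilon_0]}-\gamma^*$. Levels $t_1<\dots<t_k$ are admissible exactly when all their pairwise distances lie in $(\epsilon,\epsilon_0]$. In that case $(k-1)\epsilon<\epsilon_0$, so $k\le m$, and
$$Q_\phi(t,v)=(1-\gamma^*)\,v^\top Av-\|v\|^2,\qquad A_{ij}=\cosh\frac{t_i-t_j}{2}.$$
By Lemma 5, we must show that the largest eigenvalue of $A$ is at most $1/(1-\gamma^*)$.

Put $u_i=e^{t_i/2}$ and $\bar u_i=e^{-t_i/2}$. Then $A=\frac12(u\bar u^\top+\bar uu^\top)$. Its largest eigenvalue is
$$\tfrac12\big(u^\top\bar u+\|u\|\|\bar u\|\big)=\tfrac12\big(k+\sqrt{F(t)}\big),\qquad F(t)=\sum_{i,j}\cosh(t_i-t_j),$$
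with the positive eigenvector $u/\|u\|+\bar u/\|\bar u\|$. The case $k=1$ is immediate. We maximise over the larger family of configurations with $2\le k\le m$, gaps at least $\epsilon$, and diameter at most $\epsilon_0$.

Fix $k$. The function $F$ is increasing and convex in the gaps. It therefore has a maximiser in which all the slack $\sigma=\epsilon_0-(k-1)\epsilon$ is placed in one gap, say the $j$-th. Exactly $\min(d,k-d,j,k-j)$ index pairs $(i,i+d)$ straddle that gap. So $F$ equals a term independent of $j$ plus
$$2\sum_{d=1}^{k-1}\min(d,k-d,j,k-j)\,\big[\cosh(d\epsilon+\sigma)-\cosh(d\epsilon)\big].$$
Every summand is maximised by $j=\lfloor k/2\rfloor$.

If $k<m$, then $k\epsilon<\epsilon_0$, and the long gap exceeds $2\epsilon$. Inserting its midpoint increases both $k$ and $F$. Thus $t^*$ is a maximiser, and its eigenvalue is $1/(1-\gamma^*)$. This proves the inequality. Under $\epsilon_0$-differential privacy, its left side is $\gamma(\epsilon)$.

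For sharpness, take $t_i=(1-\eta)t_i^*+\eta\,\epsilon_0(i-1)/(m-1)$ with $0<\eta<1$. These levels have diameter $\epsilon_0$ and gaps strictly greater than $\epsilon$. Let $v$ be the positive eigenvector above. By (2), the circle mechanism has risk $1-\|v\|^2/(v^\top Av)$, which tends to $\gamma^*$ as $\eta\to0$. ∎

**Special values.** For $\epsilon_0/2\le\epsilon<\epsilon_0$, the supremum is attained and equals
$$\gamma_0\triangleq\frac{\cosh(\epsilon_0/2)}{1+\cosh(\epsilon_0/2)}=\frac{\tanh(\epsilon_0/4)}{\tanh(\epsilon_0/2)} .$$
It is attained by the circle mechanism with $t=(0,\epsilon_0)$ and $v=(1,1)$, which we call the *two-arc mechanism*. For fixed $\epsilon_0$ and $\epsilon\to0$, the guaranteed confidence is asymptotic to $\epsilon/(\epsilon_0/2+\sinh(\epsilon_0/2))$. For $\epsilon_0=1$, Equation 3 gives the following values.

| Level $\epsilon$ | $[1/2,1)$ | $1/3$ | $1/4$ | $1/10$ |
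|---|---|---|---|---|
| Worst-case risk | 0.530 | 0.681 | 0.760 | 0.903 |

**Both sources of randomness are needed.** Take the circle mechanism with levels $0,\epsilon_0$ on two equal arcs, and let $\epsilon<\epsilon_0$. For the fixed pair with $a-b=1/2$, we have $|\mathcal C|=\epsilon_0$ almost surely. So probabilistic differential privacy at level $\epsilon$ fails with probability one. For every pair with $a\neq b$, the worst-case loss over outputs is $\epsilon_0$. So random differential privacy also fails with probability one. The privacy at risk is $1/2$.

**Approximate privacy and post-processing.** Every mechanism satisfies $\gamma(\epsilon)\le\gamma^*(\epsilon,\epsilon_0)+\gamma(\epsilon_0)$. Under $(\epsilon_1,\delta)$-differential privacy with $\epsilon_1<\epsilon_0$, the standard tail bound shows that the last term is at most $2\delta/(1-e^{\epsilon_1-\epsilon_0})$. Tail probabilities of the loss can grow under post-processing (Meiser, 2018). Our bounds survive it, because they depend only on the differential privacy parameters.

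### 3.2 Comparing Two Privacy Levels

A mechanism calibrated with a sampled sensitivity may have no finite $\epsilon_0$. Its confidence at one level still forces confidence at smaller levels.

**Theorem 7.** *Let $0<\epsilon<\epsilon_1\le2\epsilon$, and let $r\ge1$ be an integer. For every mechanism and every data-generation distribution,*
$$\mathbb P(|\mathcal C|\le\epsilon_1)\le\Big(1+2\cosh\frac{\epsilon_1}2\Big)\,\mathbb P(|\mathcal C|\le\epsilon),$$
$$\mathbb P(|\mathcal C|\le r\epsilon)\le\Big(1+2\sum_{j=1}^r\cosh\frac{j\epsilon}2\Big)\,\mathbb P(|\mathcal C|<\epsilon).$$
*Both constants are best possible.*

*Proof.* Let $\kappa$ be the constant in question. For the first inequality, take $\phi=\mathbf 1_{[0,\epsilon_1]}-\kappa\mathbf 1_{[0,\epsilon]}$. Admissible levels are more than $\epsilon$ apart, so
$$Q_\phi=v^\top Bv-\kappa\|v\|^2,\qquad B_{ij}=\cosh\frac{t_i-t_j}2\cdot\mathbf 1\{|t_i-t_j|\le\epsilon_1\}.$$
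On each side of a level, at most one other level lies within distance $\epsilon_1$. The row sums of the nonnegative symmetric matrix $B$ are thus at most $\kappa$. Hence $Q_\phi\le0$, and Lemma 5 applies.

For the second inequality, take $\phi=\mathbf 1_{[0,r\epsilon]}-\kappa\mathbf 1_{[0,\epsilon)}$ and replace $\epsilon_1$ by $r\epsilon$ in $B$. Admissible levels are at least $\epsilon$ apart. On each side, at most $r$ levels lie within distance $r\epsilon$, and the $j$-th farthest is within $(r-j+1)\epsilon$. The row sums are again at most $\kappa$.

For sharpness, use (2) with $v=(1,\dots,1)$ and $k$ levels in arithmetic progression, with step $\epsilon_1$ and $\epsilon$ respectively. All but boundedly many row sums equal $\kappa$. The ratio of the two probabilities therefore tends to $\kappa$ as $k\to\infty$. ∎

### 3.3 The Case of the Laplace Mechanism

Consider a real-valued query whose values on $x$ and $y$ differ by $d$ noise scales. The loss is distributed as $|N-d|-|N|$, where $N$ is standard Laplace. For $d>\epsilon$, the confidence for this pair is
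$$\mathbb P\Big(\frac{d-\epsilon}2\le N\le\frac{d+\epsilon}2\Big)=e^{-d/2}\sinh\frac\epsilon2 .$$
This differs from the expression of Dandekar et al., whose derivation treats $z-f(x)$ and $z-f(y)$ as independent. None of our results uses their expression.

Now take a sum query with records uniform on $m=\lceil\epsilon_0/\epsilon\rceil$ equally spaced points that span $[0,1]$. Distinct records have $d>\epsilon$, so the risk is at least $(1-1/m)(1+e^{-\epsilon})/2$. By (3), $\gamma^*=1-1/m+O(\epsilon_0^2)$. On such data, the Laplace mechanism is within $O(\epsilon_0)$ of the worst possible mechanism.

## 4. Composition with Both Sources of Randomness

We now evaluate $n$ mechanisms, each $\epsilon_0$-differentially private, on the same dataset. The neighbours are sampled once, and $\mathcal C$ is the loss of the whole transcript. In an *independent* composition, the mechanisms are fixed in advance and use independent noise. In an *adaptive* composition, each may depend on earlier outputs. Let $\Gamma_n^{\rm ind}(\epsilon)$ and $\Gamma_n^{\rm ad}(\epsilon)$ be the suprema of $\gamma(\epsilon)$ over such compositions and over all data-generation distributions.

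Put $\lambda=e^{\epsilon_0}-1$. For $m\ge2$ and real $s$, define
$$\tau_m=\max_{1\le j<m}\frac{\lambda\, j(m-j)}{(m-1)(m+\lambda j)},\qquad \tau_\infty=\tanh\frac{\epsilon_0}4,\qquad \rho_s=\frac{\cosh((s+\frac12)\epsilon_0)}{\cosh(\epsilon_0/2)} .$$
Thus $\tau_2=\tanh(\epsilon_0/2)$ and $\gamma_0=\tau_\infty/\tau_2$. The loss of binary randomised response on distinct inputs has mean $\epsilon_0\tau_2$ and moment generating function $\rho_s$.

We use two essentially known lemmas. The first is a case of Yoshida (2020, Lemma 5.3), together with its limit. The second follows from the dominating mechanism of Ghazi and Issa (2023). Appendix A gives short proofs.

**Lemma 8.** *Let $(P_a)$ be distributions with $P_a\le e^{\epsilon_0}P_b$ for all $a,b$.*

1. *Among any $m$ of them, the average pairwise total variation is at most $\tau_m$. For the subset selection mechanism on $m$ inputs, every distinct pair has total variation $\tau_m$ and mean loss $\epsilon_0\tau_m$.*
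2. *The sequence $\tau_m$ is nonincreasing and tends to $\tau_\infty$.*
3. *If $a,b$ are i.i.d., then $\mathbb E\,\mathrm{TV}(P_a,P_b)\le\tau_\infty$.*

**Lemma 9.** *For a fixed pair in such a family, let $\theta=\mathrm{TV}(P_a,P_b)/\tau_2\in[0,1]$. Its loss satisfies $\mathbb Ee^{s\mathcal C}\le1+\theta(\rho_s-1)$ for $s>0$. The reverse inequality holds for $s=-1/2$.*

### 4.1 The Case of Independent Evaluations

**Theorem 10.** *Let $m\ge1$, $0<\delta<1$ and $\ell=\ln(2/\delta)$. Then*
$$\Gamma_n^{\rm ind}\Big(n\epsilon_0\tau_{m+1}+\epsilon_0\sqrt{2n\ell\,\tau_{m+1}/\tau_2}+\frac{\epsilon_0\ell}3\Big)\le1-\frac{1-\delta}{m}.$$
*Moreover,*
$$\lim_{n\to\infty}\Gamma^{\rm ind}_n(n\epsilon_0\alpha)=\begin{cases}0,&\alpha>\tau_2,\\ 1-1/m,&\tau_{m+1}<\alpha<\tau_m,\ m\ge2,\\ 1,&0<\alpha<\tau_\infty .\end{cases}$$

Appendix B contains the proof. The limit is a staircase whose heights are Turán densities and whose steps accumulate at $\tau_\infty$. For $\epsilon_0=1$, the first thresholds are $0.462$, $0.364$ and $0.308$, and they decrease to $0.245$. For a fixed pair of datasets, the corresponding limit is one for every $\alpha<\tau_2$.

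### 4.2 The Case of Adaptive Evaluations

The next theorem resolves the top step, where the risk becomes small. Let $\bar\Phi$ be the standard normal tail function.

**Theorem 11.** *For real $u$, let $\epsilon_n=n\epsilon_0\tau_2+u\,\epsilon_0\sqrt{n(1-\tau_2^2)}$. Then*
$$\Gamma_n^{\rm ind}(\epsilon_n)\to\tfrac12\bar\Phi(u),\qquad \Gamma_n^{\rm ad}(\epsilon_n)\to\bar\Phi(u).$$
*In particular, $\Gamma^{\rm ad}_n(n\epsilon_0\alpha)$ tends to one for $0<\alpha<\tau_2$ and to zero for $\alpha>\tau_2$.*

Appendix C contains the proof. In this window, implicit randomness exactly halves the worst-case risk of an independent composition. It gives no gain against an adaptive analyst.

The moments of the loss behave differently. For a fixed pair, the optimal bounds are $\mathbb Ee^{s\mathcal C}\le\rho_s^n$ and $\mathbb Ee^{-\mathcal C/2}\ge\cosh^{-n}(\epsilon_0/2)$. The latter quantity is the Bhattacharyya coefficient of the two transcript laws. Both bounds improve for sampled neighbours.

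**Theorem 12.** *Over all adaptive compositions and all data-generation distributions,*
$$\inf\mathbb Ee^{-\mathcal C/2}=\cosh^{-2n}(\epsilon_0/4),$$
*and for every $s>0$,*
$$0\le\sup\mathbb Ee^{s\mathcal C}-\big(\gamma_0\rho_s^n+1-\gamma_0\big)\le\frac{(1-\gamma_0)\,\rho_s^n}{(2s+1)^2}.$$

*Proof.* Given a transcript, $a$ and $b$ are no longer identically distributed. We restore this property by a change of measure.

Fix $w$. Let $p_a^t(z)$ be the density of the first $t$ outputs, and let $\mathcal C_t$ be their loss. Define
$$d\nu_t=\sqrt{p^t_a(z)\,p^t_b(z)}\;\mathcal G_w(da)\,\mathcal G_w(db)\,dz .$$
Then
$$H_t\triangleq\mathbb Ee^{-\mathcal C_t/2}=\int d\nu_t,\qquad M_t\triangleq\mathbb Ee^{s\mathcal C_t}=\int e^{(s+1/2)\mathcal C_t}\,d\nu_t .$$
Let $\theta(a,b,z)$ be the quantity of Lemma 9 for the next mechanism. Under $\nu_t$, the records $a$ and $b$ are i.i.d. given $z$. Lemma 8(3) therefore gives
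$$\int\theta\,d\nu_t\le\gamma_0H_t. \tag{4}$$
By Lemma 9 and (4), $H_{t+1}\ge\beta H_t$, where
$$\beta=1-\gamma_0(1-\rho_{-1/2})=\frac2{1+\cosh(\epsilon_0/2)}=\cosh^{-2}(\epsilon_0/4).$$
Hence $H_t\ge\beta^t$.

Write $\rho=\rho_s$. Exchanging $a$ and $b$ preserves $\nu_t$ and $\theta$, and it negates $\mathcal C_t$. Lemma 9 and (4) now give
$$\begin{aligned}M_{t+1}&\le\rho M_t-(\rho-1)\int(1-\theta)\cosh\big((s+\tfrac12)\mathcal C_t\big)\,d\nu_t\\ &\le\rho M_t-(\rho-1)(1-\gamma_0)\beta^t .\end{aligned}$$
Solving this recurrence from $M_0=1$ yields
$$M_n\le\gamma_0\rho^n+(1-\gamma_0)\big(\omega\rho^n+(1-\omega)\beta^n\big),\qquad\omega=\frac{1-\beta}{\rho-\beta}.$$
Put $k=2s+1$ and $g=\cosh(\epsilon_0/2)$. Since $\cosh(kx)-1\ge k^2(\cosh x-1)$,
$$\rho-1\ge(k^2-1)\frac{g-1}{g}\ge(k^2-1)(1-\beta).$$
So $\omega\le1/k^2$. Averaging over $w$ proves the lower bound on $\mathbb Ee^{-\mathcal C/2}$ and the upper bound on $\mathbb Ee^{s\mathcal C}$.

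To attain $\beta^n$, let records be uniform on $(\mathbb R/\mathbb Z)^n$. In round $i$, apply the two-arc mechanism to the $i$-th coordinates. The losses of the rounds are i.i.d., and each contributes the factor $1-\gamma_0+\gamma_0\rho_{-1/2}=\beta$.

For the remaining bound, apply the two-arc mechanism once. Its output $z_1$ defines a bit of the dataset, namely the arc that contains $z_1$ minus the sum of the records. Apply randomised response to this bit in all later rounds. With probability $1-\gamma_0$, the bit agrees on $x$ and $y$, and the total loss is zero. Conditionally on disagreement, the losses of all $n$ rounds are independent losses of randomised response. Thus $\mathbb Ee^{s\mathcal C}=\gamma_0\rho^n+1-\gamma_0$. ∎

As $\epsilon_0\to0$, the Bhattacharyya exponent is half of its value for a fixed pair. In the same limit, the coefficient of $\rho_s^n$ lies between $1/2$ and $5/9$ for all $s\ge1$. The moment bound translates into risk through $\gamma(\epsilon)\le(1+e^{-\epsilon})e^{-s\epsilon}\,\mathbb Ee^{s\mathcal C}$.

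## 5. A Distribution-free Compensation Budget

Dandekar et al. price the privacy level $\ell$ at $E^{dp}_\ell=Ee^{-c/\ell}$ per stakeholder, plus a constant that we set to zero. Their budget under privacy at risk rounds the realised loss up to one of two levels, $\epsilon$ or $\epsilon_0$. Without this rounding, the expected compensation is $\mathbb E\,E^{dp}_{|\mathcal C|}$, where $E_0^{dp}=0$.

**Theorem 13.** *Let $\epsilon_0\le c$. The maximum of $\mathbb E\,E^{dp}_{|\mathcal C|}$ over all $\epsilon_0$-differentially private mechanisms and all data-generation distributions is $\gamma_0E^{dp}_{\epsilon_0}$.*

*Proof.* The logarithmic derivative of $E^{dp}_\ell/\tanh(\ell/2)$ is $c/\ell^2-1/\sinh\ell$, which is nonnegative for $0<\ell\le c$. So $E^{dp}_\ell\le E^{dp}_{\epsilon_0}\tanh(\ell/2)/\tau_2$ on $[0,\epsilon_0]$. For $\phi(\ell)=\tanh(\ell/2)$, we have $K_\phi(s,t)=\frac12|e^s-e^t|$. By (1) and Lemma 8(3),
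$$\mathbb E\tanh(|\mathcal C|/2)=\mathbb E\,\mathrm{TV}(\mathcal M(x),\mathcal M(y))\le\tau_\infty .$$
This gives the upper bound, and the two-arc mechanism attains it. ∎

The two-arc mechanism is symmetric in the records, so it is extremal for all stakeholders at once.

**Illustration.** The health centre in the example of Dandekar et al. has 100 staff, with $E=5500$ dollars, $c=1$ and $\epsilon_0=0.5$. Its differential privacy budget is about 74,434 dollars. Here $\gamma_0\approx0.50773$, so the expected compensation is at most 37,793 dollars. They report a similar figure, about 37,806 dollars, from their two-level calculation for the Laplace mechanism. Theorem 13 shows that a saving of this size requires no knowledge of the noise, the query or the population. No larger saving can be promised without such knowledge.

## 6. Related Work

**Probabilistic refinements.** Machanavajjhala et al. (2008) take probabilities over the noise, and Hall et al. (2012) take them over the data. Privacy at risk, Bayesian differential privacy (Triastcyn and Faltings, 2020) and on-average KL-privacy (Wang, Lei and Fienberg, 2016) use both. These notions are usually evaluated for a given mechanism or population. We know of no earlier determination of the distribution-free curve (3), or of its limits under composition.

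**Composition.** Kairouz et al. (2015) give the optimal theorem for fixed neighbours, and the moments accountant of Abadi et al. (2016) tracks $\mathbb Ee^{s\mathcal C}$. Ghazi and Issa (2023) and Cadir et al. (2026) sharpen composition by assuming additional privacy constraints. We assume none, and the gain comes from the sampling of the neighbours. Dong et al. (2020) find a different gap between adaptive and non-adaptive composition, for exponential mechanisms on fixed datasets. The strategy in Appendix C, which learns the record and then confirms it, resembles the feedback coding scheme of Yamamoto and Itoh (1979).

**Extremal mechanisms.** Subset selection is due to Wang et al. (2016) and Ye and Barg (2018). The constants $\tau_m$ appear in Yoshida (2020). Our contribution there is to identify them as the thresholds of the risk under composition. The circle mechanism uses a step density, as does the staircase mechanism of Geng and Viswanath (2016).

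**Extremal combinatorics.** The transfer of mass in Lemma 5 goes back to Zykov (1949) and to Motzkin and Straus (1965). Katona (1969) applied Turán's theorem to pairs of i.i.d. vectors. Bennett et al. (2018) study edge weights that are products or minima of vertex weights, and they suggest sums as a further case. Sums are the weights that arise in (1). Theorem 7 is an exponentially weighted form of the 123 theorem of Alon and Yuster (1995), whose constant $3$ is the limit of our first constant as $\epsilon\to0$.

## 7. Conclusion and Future Works

Differential privacy by itself implies a non-trivial privacy at risk at every positive level, and Equation 3 is the exact implication. Under composition, implicit randomness gives a staircase of guarantees for independent evaluations and a gain in the moments for adaptive ones.

These guarantees are averages over the draw of a record. They do not strengthen the protection of a particular unusual individual. For a single release, the worst-case risk exceeds one half at every level below $\epsilon_0$, so a small risk still requires knowledge of the mechanism or the data. We have not determined $\Gamma_n^{\rm ind}$ and $\Gamma_n^{\rm ad}$ exactly for finite $n>1$, nor the extremal budget for all $\epsilon_0>c$.

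## Appendix A. Proofs of Lemmas 8 and 9 (Section 4)

*Proof of Lemma 8.* On the cube $[1,e^{\epsilon_0}]^m$, the function
$$\sum_{i<k}|u_i-u_k|-(m-1)\tau_m\sum_iu_i$$
is convex. At a vertex with $j$ large coordinates, it equals $\lambda j(m-j)-(m-1)\tau_m(m+\lambda j)\le0$. By homogeneity, it is nonpositive at the vector of the $m$ densities, almost everywhere. Integrating gives $2\sum_{i<k}\mathrm{TV}(P_i,P_k)\le m(m-1)\tau_m$.

Let $j$ attain the maximum that defines $\tau_m$. On input $a\in\{1,\dots,m\}$, subset selection outputs a $j$-element subset $S$ with probability proportional to $e^{\epsilon_0\mathbf 1\{a\in S\}}$. For $b\ne a$,
$$P_a(a\in S,\,b\notin S)=e^{\epsilon_0}\tau_m/\lambda,\qquad P_a(b\in S,\,a\notin S)=\tau_m/\lambda. \tag{5}$$
The loss is $\epsilon_0$ on the first event, $-\epsilon_0$ on the second, and zero elsewhere. This proves part 1.

Applying part 1 to $m$ inputs of subset selection on $m+1$ inputs gives $\tau_{m+1}\le\tau_m$. With $q=j/m$, we see that $\tau_m\to\max_{q\in[0,1]}\lambda q(1-q)/(1+\lambda q)$. The maximum is at $q=1/(1+e^{\epsilon_0/2})$ and equals $\tanh(\epsilon_0/4)$. For part 3, apply part 1 to $m$ i.i.d. inputs, take expectations and let $m\to\infty$. ∎

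*Proof of Lemma 9.* Let $f$ be convex with $f(1)=0$. On $[e^{-\epsilon_0},e^{\epsilon_0}]$ it lies below its two chords:
$$f(u)\le\frac{f(e^{\epsilon_0})}{e^{\epsilon_0}-1}(u-1)_++\frac{f(e^{-\epsilon_0})}{1-e^{-\epsilon_0}}(1-u)_+ .$$
Put $u=dP_a/dP_b$ and integrate against $P_b$. The right side becomes a constant times $\mathrm{TV}(P_a,P_b)$. Equality holds for randomised response, whose total variation is $\tau_2$. So $\int f(u)\,dP_b$ is at most $\theta$ times its value for randomised response. Take $f(u)=u^{1+s}-1$ and $f(u)=1-\sqrt u$. ∎

## Appendix B. Proof of Theorem 10 (Section 4.1)

Fix $w$. Let $D(a,b)$ be the average, over the $n$ mechanisms, of the total variation between their outputs on $(w,a)$ and $(w,b)$. Call a pair *far* if $D(a,b)>\tau_{m+1}$. By Lemma 8(1), no $m+1$ records are pairwise far. By Turán's theorem (1941), at most $(1-1/m)N^2/2$ pairs among any $N$ records are far. Taking the records i.i.d. and letting $N\to\infty$ gives
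$$\mathbb P(a,b\text{ are far})\le1-1/m. \tag{6}$$

Fix a pair that is not far, and put $\theta=\tau_{m+1}/\tau_2$. Let $W$ be the loss of randomised response with probability $\theta$, and zero otherwise. For $s>0$, independence, Lemma 9 and the inequality of arithmetic and geometric means give
$$\mathbb Ee^{s\mathcal C}\le\big(1+\theta(\rho_s-1)\big)^n=(\mathbb Ee^{sW})^n .$$
We have $W\le\epsilon_0$, $\mathbb EW=\epsilon_0\tau_{m+1}$ and $\mathbb EW^2=\theta\epsilon_0^2$. Bernstein's moment bound therefore gives
$$\ln\mathbb Ee^{s(\mathcal C-n\epsilon_0\tau_{m+1})}\le\frac{n\theta\epsilon_0^2s^2}{2(1-s\epsilon_0/3)},\qquad 0<s<3/\epsilon_0 .$$
Let $\epsilon'$ be the level in the theorem. Chernoff's method (Boucheron et al., 2013, Section 2.4) gives $\mathbb P(\mathcal C>\epsilon')\le e^{-\ell}=\delta/2$.

The event $\{\mathcal C<-\epsilon'\}$ is at least as likely under $y$ as under $x$. Under $y$, it is the upper tail of the loss of the reversed pair, which is also not far. So its probability is at most $\delta/2$ as well. Together with (6), this gives confidence at least $(1-\delta)/m$.

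Letting $n\to\infty$ and then $\delta\to0$ gives the upper bounds on the limit. For the lower bounds, let the record be uniform on $\{1,\dots,m\}$ and apply subset selection to it $n$ times. With probability $1-1/m$ we have $a\ne b$, and then $\mathcal C/n\to\epsilon_0\tau_m$ by the law of large numbers. The limit inferior is thus at least $1-1/m$ whenever $\alpha<\tau_m$. If $\alpha<\tau_\infty$, this holds for every $m$. ∎

## Appendix C. Proof of Theorem 11 (Section 4.2)

Let $S_n$ be the total loss of $n$ independent randomised responses on distinct bits. It has mean $n\epsilon_0\tau_2$ and variance $n\epsilon_0^2(1-\tau_2^2)$. By the central limit theorem, $\mathbb P(S_n>\epsilon_n+o(\sqrt n))\to\bar\Phi(u)$.

*Upper bounds.* Fix two neighbours, and let $P,Q$ be the transcript laws of an adaptive composition. Kairouz et al. (2015) show that $(P,Q)$ is obtained from the two laws of $n$ randomised responses by a common post-processing. Hence $P(Z)-e^\eta Q(Z)\le\mathbb P(S_n>\eta)$ for every event $Z$ and every real $\eta$.

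Take $Z=\{\mathcal C>\epsilon_n\}$ and $\eta=\epsilon_n-n^{1/4}$. Since $Q(Z)\le e^{-\epsilon_n}P(Z)$,
$$\big(1-e^{-n^{1/4}}\big)P(\mathcal C>\epsilon_n)\le\mathbb P(S_n>\epsilon_n-n^{1/4}).$$
Also $P(\mathcal C<-\epsilon_n)\le e^{-\epsilon_n}$. So the risk of any fixed pair is at most $\bar\Phi(u)+o(1)$, uniformly over pairs and compositions. This proves the adaptive upper bound.

For independent compositions, use Appendix B with $m=2$. Far pairs have probability at most $1/2$. The risk of the other pairs tends to zero uniformly, because $\tau_3=\lambda/(3+\lambda)<\tau_2$.

*Lower bounds.* In the independent case, apply randomised response $n$ times to a uniform bit. The risk is $\frac12\mathbb P(|S_n|>\epsilon_n)\to\frac12\bar\Phi(u)$.

In the adaptive case, let the record be uniform on $\{1,\dots,m\}$. Apply subset selection for $r=\lceil n^{1/4}\rceil$ rounds, and let $\hat a$ be a symbol that occurs in the most outputs. By (5), the true record is included with strictly greater probability than any other symbol. Hence $\mathbb P(\hat a=a)\to1$.

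In the remaining rounds, apply randomised response to the indicator that the record equals $\hat a$. On the event $\hat a=a\ne b$, these rounds contribute an independent copy of $S_{n-r}$. The first $r$ rounds contribute at most $r\epsilon_0=o(\sqrt n)$ in absolute value. The risk is therefore at least $(1-1/m)\bar\Phi(u)-o(1)$. Let $m\to\infty$.

The last assertion of the theorem follows by monotonicity in the level, on letting $u\to\pm\infty$. ∎
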